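# On the Best Fixed Approximations to Monotone Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Amano and Maruoka proved that no fair monotone Boolean function is less correlated with the majority function than a single variable, whose correlation is $\gamma_n\sim\sqrt{2/(\pi n)}$. Our first result is that the minimum rises to $(1+o(1))\gamma_n\ln(1/\tau)$ when all influences are at most $\tau$, provided that $\tau\to0$ and $\tau n/\ln n\to\infty$. This gives the optimal constant in a theorem of O'Donnell and Wimmer.

Our second result determines how well a fixed set of $N$ hypotheses can approximate all monotone functions. If $n,N\to\infty$ and $N\le\exp(n^{o(1)})$, then the best possible worst-case error is
$$\frac12-(1+o(1))\frac{\ln\min\{N,n\}}{\sqrt{8\pi n}}.$$
This answers the question of Amano and Maruoka on the smallest such set. It also shows that their set $\{0,1,x_1,\dots,x_n,\mathrm{MAJ}_n\}$ is optimal among sets of polynomial size, including the leading constant. Finally, we give a polynomial time learning algorithm whose advantage is twice the optimum for fixed sets of polynomial size.

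*Key words:* PAC learning, monotone Boolean functions, majority function, influences, Kruskal–Katona theorem

## 1 Introduction

A Boolean function on $\{0,1\}^n$ is *monotone* if raising an input bit never lowers its value, and *fair* if its mean is $1/2$. Under the uniform distribution, a hypothesis $h$ has *error* $\mathrm{err}(f,h)=\Pr[f\ne h]$ on a target $f$, and *correlation* $\mathrm{cor}(f,h)=1-2\,\mathrm{err}(f,h)$. A learning algorithm receives uniformly random examples $(x,f(x))$ and tries to maximize its *advantage* $1/2-\mathrm{err}(f,h)$.

For monotone targets, Kearns, Li and Valiant [11] obtained advantage $\Omega(1/n)$ in polynomial time, and Bshouty and Tamon [5] obtained $\Omega(\log^2 n/n)$. Blum, Burch and Langford [4] reached $\Omega(1/\sqrt n)$ using only the two constants and the majority function. They also showed that polynomially many queries cannot give more than $O(\log n/\sqrt n)$.

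Amano and Maruoka [1] then found the worst fair monotone target for the majority function: it is a single variable. They therefore proposed the hypothesis set $\{0,1,x_1,\dots,x_n,\mathrm{MAJ}_n\}$, and they asked for the smallest set that guarantees advantage $\Omega(\log n/\sqrt n)$. O'Donnell and Wimmer [14] proved that the proposed set does guarantee this order, by extending the theorem of Kahn, Kalai and Linial [10] to the levels of the cube. Recently, Chen and Dai [7] applied their result to correlation inequalities, again with unspecified constants. For odd $n$, the theorem of Amano and Maruoka also follows from the inequality by which Chang, Liu and Liu [6] proved Chvátal's conjecture (see also [12]).

In the first part of this paper we solve the extremal problem of [1] asymptotically for targets without influential variables. If all influences of a fair monotone function are at most $\tau$, then its correlation with the majority function is at least $(1-o(1))\ln(1/\tau)$ times that of a single variable, and this factor is best possible. The proof gives a Kruskal–Katona type estimate on every level near the middle of the cube.

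In the second part we consider arbitrary sets of $N\le\exp(n^{o(1)})$ hypotheses and show that the best guaranteed advantage is $(1+o(1))\ln\min\{N,n\}/\sqrt{8\pi n}$. Thus advantage $c\ln n/\sqrt n$ costs exactly $n^{\sqrt{8\pi}\,c+o(1)}$ hypotheses when $c<1/\sqrt{8\pi}$, and at least $\exp(n^{\Omega(1)})$ hypotheses when $c>1/\sqrt{8\pi}$. We then show that a learner which builds its candidates from the examples reaches $c=2/\sqrt{8\pi}-o(1)$ in polynomial time.

Both parts use an auxiliary lower bound on average sensitivity, which we prove in Section 4.

## 2 Distance between Functions with Small Influences and the Majority Function

We write $\|x\|$ for the number of 1's in $x$, and put $\sigma_i=2x_i-1$ and $S=\sum_i\sigma_i$. The function $\mathrm{MAJ}_n$ is the indicator of $\|x\|>n/2$. Let
$$\gamma_n=\mathrm{cor}(x_1,\mathrm{MAJ}_n)=\frac{E|S|}{n}\sim\sqrt{\frac{2}{\pi n}}.$$
For a real function $u$ on the cube, the *influences*, the *average sensitivity* and the *excess over* $\tau$ are
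$$L_i(u)=E|u(x)-u(x\oplus e_i)|,\qquad s(u)=\sum_iL_i(u),\qquad X_\tau(u)=\sum_i(L_i(u)-\tau)_+ ,$$
where $z_+=\max\{z,0\}$. Boolean functions take values in $\{0,1\}$. A monotone Boolean function satisfies $L_i(f)=\mathrm{cor}(f,x_i)$ and $s(f)=2E[fS]$. Finally, let
$$J(\mu)=J(1-\mu)=(1-\mu)\ln\frac1{1-\mu}\qquad(0\le\mu\le1/2).$$
Asymptotic statements refer to arbitrary sequences of functions and parameters.

**Theorem 1** *(i) Let $\tau\to0$, and let $f$ be a monotone Boolean function of $n$ variables with $Ef\to\mu\in(0,1)$ and $X_\tau(f)\to0$. Then*
$$\mathrm{cor}(f,\mathrm{MAJ}_n)\ge(2J(\mu)-o(1))\,\gamma_n\log_2(1/\tau).$$
*For $\mu=1/2$ the right-hand side is $(1-o(1))\gamma_n\ln(1/\tau)$.*

*(ii) Let $\tau\to0$ and $\tau n/\ln n\to\infty$. The minimum of $\mathrm{cor}(f,\mathrm{MAJ}_n)$ over fair monotone $f$ with all influences at most $\tau$ is $(1+o(1))\gamma_n\ln(1/\tau)$.*

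For comparison we state the two earlier results. Neither is used below.

**Theorem 2 (Amano, Maruoka [1])** *Every fair monotone $f$ has $\mathrm{cor}(f,\mathrm{MAJ}_n)\ge\gamma_n$.*

**Theorem 3 (O'Donnell, Wimmer [14])** *For each $0<\epsilon<1/2$ there is $\delta>0$ such that every monotone $f$ has error at most $\epsilon$ with a constant, or at most $1/2-n^{-\epsilon}$ with a variable, or at most $1/2-\delta\log n/\sqrt n$ with $\mathrm{MAJ}_n$.*

Like [4,1,14], we study the densities $p_k=E[f\mid\|x\|=k]$. Put
$$c_k=\mathrm{Cov}(\mathbf 1_{\|x\|>k},\mathrm{MAJ}_n),\qquad t_k=\min\{\Pr[\|x\|>k],\Pr[\|x\|\le k]\}.$$
The two events in $c_k$ are nested, and $1/4\le E\,\mathrm{MAJ}_n\le1/2$. Hence
$$\mathrm{Cov}(f,\mathrm{MAJ}_n)=\sum_{k=0}^{n-1}(p_{k+1}-p_k)c_k,\qquad \frac{t_k}4\le c_k\le t_k,\qquad\sum_kc_k=\frac{n\gamma_n}4. \tag{1}$$
The last identity holds because the sum equals $\mathrm{Cov}(\|x\|,\mathrm{MAJ}_n)$.

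We will bound $p_{k+1}-p_k$ by restricting $f$ to a random cube that lies inside level $k$. The restriction need not be monotone, and we do not control its influences. We only control those of a nearby real function. The following lemma is designed for this situation.

**Lemma 4** *For every $\epsilon>0$ there is a constant $C$ such that, for every Boolean function $g$, every real function $u$ on the same cube and every $0<\tau<1$,*
$$s(g)\ge2\big(J(Eg)-\epsilon-2E|g-u|-X_\tau(u)\big)\log_2(1/\tau)-C.$$

**Remark:** The case $u=g$ is an inequality of the type in [10] and [1, Theorem 11]. For fair $g$ with influences at most $\tau$, the estimate of Falik and Samorodnitsky [8] (see also Rossignol [15]) gives $s(g)\ge(1/2-o(1))\ln(1/\tau)$. This is half of what Theorem 1 requires.

Cubes inside a level come from perfect matchings, which is a familiar device. We need to know that a random one is a good sample of the level.

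**Lemma 5** *Let $Z$ be a real function on $\{v\in\{0,1\}^{2m}:\|v\|=m\}$. For a uniformly random perfect matching $\pi$ of the coordinates, let $Z_\pi$ be the average of $Z$ over the $2^m$ points with exactly one 1 in each pair. Then $EZ_\pi=EZ$ and $\mathrm{Var}(Z_\pi)\le\mathrm{Var}(Z)/(2m)$.*

**PROOF.** The first claim follows from symmetry. We have $EZ_\pi^2=\langle Z,\mathcal RZ\rangle$, where the Markov operator $\mathcal R$ matches the 1's of $v$ to its 0's at random and swaps each pair independently with probability $1/2$.

Under permutations of the coordinates, the functions on this level split into pairwise non-isomorphic irreducible modules $W_0,\dots,W_m$. The module $W_d$ contains $\prod_{l=1}^d(v_{a_l}-v_{b_l})$ for any $2d$ distinct indices (see [9]). Since $\mathcal R$ commutes with permutations, it is a scalar on each $W_d$.

Evaluating at a point with all $v_{a_l}=1$ and $v_{b_l}=0$ shows that this scalar is $E\prod_l(\zeta_{a_l}+\zeta_{b_l})/2$. Here $\zeta_i=-1$ if the pair of $i$ is swapped, and $\zeta_i=1$ otherwise. The expectation of a monomial in the $\zeta_i$ is the probability that its indices form a union of pairs. So the scalar is $0$ for odd $d$, and for $d=2j\ge2$ it is $4^{-j}\binom{2j}{j}/\binom mj\le1/(2m)$. □

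By a *window* we mean a range $|k-n/2|\le R\sqrt n$ with $R$ fixed.

**Lemma 6** *Under the assumptions of Theorem 1(i), suppose that $p_k\to\mu$ uniformly on every window. Then, uniformly on every window,*
$$p_{k+1}-p_k\ge(2J(\mu)-o(1))\frac{\log_2(1/\tau)}n .$$

**PROOF.** The Poincaré inequality gives $4\mathrm{Var}(f)\le s(f)\le n\tau+X_\tau(f)$. Therefore
$$1/n=O(\tau),\qquad s(f)=O(n\tau). \tag{2}$$

Take $k$ in a window and let $m=\min\{k,n-k\}$. Choose a random set $U$ of $n-2m=O(\sqrt n)$ coordinates and a random matching $(a_1,b_1),\dots,(a_m,b_m)$ of the others. For $y\in\{0,1\}^m$, define $v(y)$ outside $U$ by $v_{a_j}=y_j$ and $v_{b_j}=1-y_j$. Extend it to a point $x(y)$ of weight $k$ by filling $U$ with 1's if $k>n/2$ and with 0's otherwise. Put $g(y)=f(x(y))$.

For uniform $y$, each of $x(y)$ and $x(y\oplus e_j)$ forms, together with their join, a uniformly random edge between levels $k$ and $k+1$. The function $f$ changes along such an edge with probability $p_{k+1}-p_k$. Thus
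$$E\,s(g)\le2m(p_{k+1}-p_k)\le n(p_{k+1}-p_k). \tag{3}$$

Next we construct $u$. Given a vector $v$ of weight $m$ outside $U$, form a random point $x'$ as follows. Draw $t$ from $\mathrm{Bin}(2m,1/2)$. Change $t-m$ random 0's of $v$ to 1 if $t\ge m$, and $m-t$ random 1's to 0 otherwise. Fill $U$ with independent uniform bits. For fixed $U$ and uniform $v$, the point $x'$ is uniform on $\{0,1\}^n$. Let
$$F(v)=E[f(x')\mid U,v],\qquad u(y)=F(v(y)).$$
We estimate the three quantities that enter Lemma 4.

*The distance.* Let $y$ be uniform, let $x=x(y)$, and generate $x'$ from $v(y)$. Over all the random choices, the law of $(x,x')$ is invariant under permutations. Hence
$$E|g-u|\le\Pr[f(x)\ne f(x')]\le E\big[p_{\|x\vee x'\|}-p_{\|x\wedge x'\|}\big].$$
Both weights differ from $k$ by at most $\sharp U+|t-m|$, which has mean $O(\sqrt n)$. By Markov's inequality and the assumption on the $p_k$, the right-hand side is $o(1)$.

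*The mean.* By Lemma 5, $E_yu$ has expectation $Ef$ and variance at most $1/(2m)$. So $E_yg\to\mu$ in probability.

*The excess.* Condition on $U$ and on $(a_j,b_j)=(a,b)$, and let a superscript $ab$ denote exchanging these two coordinates. The conditional mean of $L_j(u)$ is
$$q=E\big[\,|F(v)-F(v^{ab})|\ \big|\ v_a\ne v_b\big]\le2\Pr[f(x')\ne f((x')^{ab})]\le2(L_a(f)+L_b(f)).$$
Here we used $\Pr[v_a\ne v_b]\ge1/2$ and the fact that the construction of $x'$ commutes with the exchange. Lemma 5, applied to the other $m-1$ pairs and a function with values in $[0,1]$, bounds the conditional variance of $L_j(u)$ by $q/(2m-2)$.

Put $\tau'=\tau\ln(1/\tau)$, so that eventually $\tau'\ge8\tau$. Since $(z-\tau'/2)_+\le z^2/\tau'$ for real $z$,
$$(L_j(u)-\tau')_+\le2(L_a(f)-\tau)_++2(L_b(f)-\tau)_++(L_j(u)-q)^2/\tau'.$$
The pairs are disjoint, so summing over $j$ and using (2) gives
$$E\,X_{\tau'}(u)\le2X_\tau(f)+O\big(s(f)/(n\tau')\big)=o(1).$$

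By Markov's inequality and Lemma 4, with probability $1-o(1)$ we have $s(g)\ge(2J(\mu)-o(1))\log_2(1/\tau')$. As $\log(1/\tau')\sim\log(1/\tau)$, the lemma follows from (3). □

The extremal examples are small modifications of the tribes function of Ben-Or and Linial [2].

**Lemma 7** *As $w\to\infty$, there is a fair monotone function $T_w$ of at most $w2^w$ variables with all influences at most $4\cdot2^{-w}$ and $s(T_w)\le(1+o(1))w\ln2$.*

**PROOF.** Take the OR of $z$ disjoint ANDs of width $w$, where $z\le2^w\ln2$ is the largest integer with $(1-2^{-w})^z\ge1/2$. Its mean lies in $[1/2-2^{-w},1/2]$, and each of its $wz$ influences equals $2^{1-w}(1-2^{-w})^{z-1}=(1+o(1))2^{-w}$.

Turn maximal zeros into ones, one at a time, until the function is fair. This alters at most a $2^{-w}$ fraction of the points. So each influence grows by at most $2\cdot2^{-w}$. By $s(f)=2E[fS]$ and Cauchy–Schwarz, the average sensitivity grows by at most $2\sqrt{2^{-w}wz}\le2\sqrt w$. □

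**Lemma 8** *Let $T$ be a fair monotone function of $r$ variables, let $i_1,\dots,i_r\in[n]$ be distinct, and let $f(x)=T(x_{i_1},\dots,x_{i_r})$. For each Boolean $h$ and each $j\le r$ there are numbers $a_{h,j}(i)$, $i\notin\{i_1,\dots,i_{j-1}\}$, which do not depend on $i_j,\dots,i_r$ and satisfy*
$$\mathrm{cor}(f,h)=\sum_ja_{h,j}(i_j),\qquad\sum_ia_{h,j}(i)\le L_j(T)\,n\gamma_n,\qquad\sum_ia_{h,j}(i)^2\le L_j(T)^2 .$$

**PROOF.** Revealing $x_{i_1},x_{i_2},\dots$ in turn gives $2f-1=\sum_jA_j\sigma_{i_j}$, where $A_j$ is a function of $x_{i_1},\dots,x_{i_{j-1}}$. By monotonicity, $A_j\ge0$ and $EA_j=L_j(T)$. Put $a_{h,j}(i)=E[(2h-1)A_j\sigma_i]$, which gives the identity.

Averaging $(2h-1)A_j$ over $x_{i_1},\dots,x_{i_{j-1}}$ leaves a function of the other variables that is bounded in absolute value by $L_j(T)$. Its inner products with the $\sigma_i$ are the $a_{h,j}(i)$. The first inequality follows because a sum of at most $n$ of the $\sigma_i$ has mean absolute value at most $E|S|$. The second is Bessel's inequality. □

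We can now prove Theorem 1.

**PROOF. (of Theorem 1)** (i) For Boolean $f$ and $h$,
$$\mathrm{cor}(f,h)=4\,\mathrm{Cov}(f,h)+(2Ef-1)(2Eh-1). \tag{4}$$
For $h=\mathrm{MAJ}_n$ the last term is $O(1/\sqrt n)$, which is negligible.

Suppose that (i) fails along a subsequence, with a positive constant in place of $o(1)$. By (2), $\mathrm{Cov}(f,\mathrm{MAJ}_n)=O(\ln n/\sqrt n)=o(1)$ along it. The $c_k$ are bounded away from zero on each window, so by (1) the $p_k$ vary by $o(1)$ there. Windows carry probability arbitrarily close to 1, and $Ep_{\|x\|}\to\mu$. Hence $p_k\to\mu$ uniformly on each window.

Lemma 6 now applies. By $c_k\le t_k$ and Hoeffding's inequality, the share of $\sum_kc_k$ outside the window tends to zero as $R\to\infty$. So (1) gives $4\,\mathrm{Cov}(f,\mathrm{MAJ}_n)\ge(2J(\mu)-o(1))\gamma_n\log_2(1/\tau)$, a contradiction.

(ii) The lower bound is (i). For the upper bound, let $w$ be least with $4\cdot2^{-w}\le\tau$. Then $T_w$ has $r\le8w/\tau=o(n)$ variables. Let $f=T_w(x_1,\dots,x_r)$ and apply Lemma 8 with $h=\mathrm{MAJ}_n$. By symmetry $a_{h,j}(i)$ does not depend on $i$, so
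$$\mathrm{cor}(f,\mathrm{MAJ}_n)\le s(T_w)\frac{n\gamma_n}{n-r}\le(1+o(1))\gamma_n\ln(1/\tau).\qquad\square$$

## 3 Relationship between the Number of Hypotheses and the Error

The best correlation that $N$ fixed hypotheses can guarantee is
$$\rho(n,N)=\max_{\sharp\mathcal H\le N}\ \min_f\ \max_{h\in\mathcal H}\ \mathrm{cor}(f,h).$$
Here $f$ ranges over the monotone Boolean functions of $n$ variables, and the members of $\mathcal H$ are arbitrary Boolean functions.

**Theorem 9** *If $n,N\to\infty$ and $\ln\ln N=o(\ln n)$, then*
$$\rho(n,N)=(1+o(1))\frac{\ln\min\{N,n\}}{\sqrt{2\pi n}}.$$
*The same holds if only fair targets are allowed. For $N\ge n+3$, the set $\{0,1,x_1,\dots,x_n,\mathrm{MAJ}_n\}$ attains this value.*

Since $\rho$ is nondecreasing in $N$, we obtain the following answer to the question in [1, Section 4].

**Corollary 10** *Fix $c>0$. The smallest set of hypotheses that guarantees error at most $1/2-c\ln n/\sqrt n$ for all monotone targets has size $n^{\sqrt{8\pi}\,c+o(1)}$ if $c<1/\sqrt{8\pi}$. It has size at least $\exp(n^{\Omega(1)})$ if $c>1/\sqrt{8\pi}$.* □

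When $N$ is small, we replace single variables by majorities of blocks. Let $\mathrm{MAJ}_B$ denote the majority of the variables in $B$.

**Lemma 11** *Let $f$ be a monotone Boolean function and let $B$ be a set of $m$ variables, of which at least $\ell\ge1$ have influence at least $\lambda>0$. Then*
$$\mathrm{Cov}(f,\mathrm{MAJ}_B)\ge\frac{\ell\lambda}{24\sqrt{m\ln(8/\lambda)}}.$$

**PROOF.** Average $f$ over the variables outside $B$. This preserves the covariance and, by monotonicity, the influences in $B$. We use (1) with $m$ in place of $n$.

Let $d_{i,k}\in[0,1]$ be the average increase of the function along the edges in direction $i$ from level $k$ to level $k+1$. With $b_k=\binom{m-1}k/2^{m-1}$, we have
$$p_{k+1}-p_k=\frac1m\sum_id_{i,k},\qquad L_i(f)=\sum_kb_kd_{i,k}.$$
Since $Ee^{zS}\le e^{mz^2/2}$, Jensen's inequality gives $|E[S\mathbf 1_A]|\le t\sqrt{2m\ln(1/t)}$ for an event $A$ of probability $t$. Hence
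$$mb_k=2E[S\mathbf 1_{\|x\|>k}]=-2E[S\mathbf 1_{\|x\|\le k}]\le t_k\sqrt{8m\ln(1/t_k)}.$$
So if $t_k\ge\lambda/8$, then $c_k\ge t_k/4\ge b_k\sqrt m/(12\sqrt{\ln(8/\lambda)})$.

The remaining $k$ have total $b_k$-weight at most $\lambda/2$, because $\sum_{l\ge k}b_l\le2\Pr[\|x\|>k]$ and $\sum_{l\le k}b_l\le2\Pr[\|x\|\le k]$. Thus each of the $\ell$ variables satisfies $\sum_kc_kd_{i,k}\ge\lambda\sqrt m/(24\sqrt{\ln(8/\lambda)})$. Sum over these variables and divide by $m$. □

**PROOF. (of Theorem 9)** Put $M=\min\{N,n\}$. The claimed value is $(1/2+o(1))\gamma_n\ln M$.

*Lower bound.* Split the variables into $\min\{N-3,n\}$ blocks of nearly equal size. Let $\mathcal H$ consist of the two constants, $\mathrm{MAJ}_n$ and the majorities of the blocks. For $N\ge n+3$ this is the set in the statement.

Let $f$ be monotone. We may assume that every member of $\mathcal H$ has correlation below $\ln M/\sqrt n$ with $f$. Then $|2Ef-1|\le\ln M/\sqrt n$, and by (4) every block satisfies $\mathrm{Cov}(f,\mathrm{MAJ}_B)=O(\ln M/\sqrt n)$.

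Put $\tau=(\ln M)^2/\sqrt M$. The blocks have size $O(n/M)$. So by Lemma 11, a variable of influence at least $\tau$ would give its block covariance $\Omega((\ln M)^{3/2}/\sqrt n)$. There is thus no such variable, and Theorem 1 yields $\mathrm{cor}(f,\mathrm{MAJ}_n)\ge(1/2-o(1))\gamma_n\ln M$.

*Upper bound.* Let $\mathcal H$ be any set of at most $N$ hypotheses. Now put
$$\tau=\frac1{\sqrt M\,\ln M\,\ln N},\qquad\kappa=\sqrt n\,\ln N .$$
Let $T=T_w$, with $w$ least such that $4\cdot2^{-w}\le\tau$. Since $\ln\ln N=o(\ln M)$, the function $T$ has $r\le M^{1/2+o(1)}=o(n)$ variables, and $s(T)\le(1/2+o(1))\ln M$.

We choose the indices in Lemma 8 one after another. At step $j$, call an unused index $i$ *bad* if $|a_{h,j}(i)|>1/\kappa$ for some $h\in\mathcal H$. If $N\ge n$, there is no bad index, because $|a_{h,j}(i)|\le\tau\le1/\kappa$. If $N<n$, there are at most $N\tau^2\kappa^2=n/(\ln M)^2=o(n)$ of them. Choose $i_j$ uniformly among the $(1-o(1))n$ unused indices that are not bad.

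By Cauchy–Schwarz, the bad indices contribute at most $o(\sqrt n)L_j(T)$ in absolute value to $\sum_ia_{h,j}(i)$. Hence, given the earlier choices, $a=a_{h,j}(i_j)$ satisfies
$$Ea\le(1+o(1))\gamma_nL_j(T),\qquad Ea^2\le2\tau L_j(T)/n,\qquad|\kappa a|\le1.$$
These estimates are uniform in $h$, $j$ and the earlier choices. We have $e^z\le1+z+z^2$ for $|z|\le1$, and $\kappa\tau/n=o(\gamma_n)$. It follows that $Ee^{\kappa a}\le\exp((1+o(1))\kappa\gamma_nL_j(T))$. Multiplying over the steps gives
$$E\sum_{h\in\mathcal H}e^{\kappa\,\mathrm{cor}(f,h)}\le N\exp\big((1+o(1))\kappa\gamma_ns(T)\big).$$
So some choice of the indices gives a fair monotone $f$ with
$$\max_{h\in\mathcal H}\mathrm{cor}(f,h)\le(1+o(1))\gamma_ns(T)+1/\sqrt n\le(1/2+o(1))\gamma_n\ln M.\qquad\square$$

In particular, the algorithm of [1], which selects the empirically best member of $\{0,1,x_1,\dots,x_n,\mathrm{MAJ}_n\}$, has worst-case advantage $(1+o(1))\ln n/\sqrt{8\pi n}$ when given enough examples. Theorem 1 tolerates a few influences above $\tau$, and this lets us double the advantage.

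**Theorem 12** *There is a polynomial time algorithm which, given $O(n^2\log n)$ uniform examples of a monotone Boolean function, outputs with probability at least $1-1/n$ a hypothesis of error at most $1/2-(1-o(1))\ln n/\sqrt{2\pi n}$.*

**PROOF.** Estimate each $L_i(f)=\mathrm{cor}(f,x_i)$ to within $1/n$, and sort the variables by decreasing estimate. Let $B_k$ consist of the first $k$ variables. With fresh examples, estimate to within $1/n$ the correlations of $0,1,\mathrm{MAJ}_{B_1},\dots,\mathrm{MAJ}_{B_n}$, and output the best. By Hoeffding's inequality, all estimates are this accurate with the stated probability.

It suffices to find a candidate of correlation at least $(1-o(1))\gamma_n\ln n$. We may assume that all candidates have correlation below $\ln n/\sqrt n$. Then $|2Ef-1|\le\ln n/\sqrt n$. By (4) and Lemma 11 with $\ell=m=k$, for large $n$ every $B_k$ contains a variable of influence below $(\ln n)^2/\sqrt{kn}$. The influence of the $k$-th variable exceeds this bound by at most $2/n$. Thus $\sum_iL_i(f)^2=O((\ln n)^5/n)$.

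For $\tau=(\ln n)^6/n$ we get $X_\tau(f)\le\sum_iL_i(f)^2/\tau=o(1)$. By Theorem 1, the candidate $\mathrm{MAJ}_{B_n}=\mathrm{MAJ}_n$ has the required correlation. □

## 4 A Robust Lower Bound on the Average Sensitivity

It remains to prove Lemma 4. We measure how well a decision tree can predict $g$ when each query has price $\theta$, and we integrate over $\theta$ to form a potential. We then show that fixing a variable of largest influence $\lambda$ lowers the potential by at most about $\lambda(\ln2)/2$.

Three ingredients are borrowed. We use the inequality of O'Donnell, Saks, Schramm and Servedio [13]. We use the rule of splitting on the most influential variable, studied for example in [3]. We also use the two-point estimate behind the inductive proof of the edge isoperimetric inequality (see [8]).

Fix $0<\epsilon<1/4$. We first smooth $J$. There is a strictly concave function $\varphi\ge J-\epsilon$ on $[0,1]$, with $\varphi(0)=\varphi(1)=0$, $|\varphi'|\le1$ and $\varphi'$ Lipschitz, such that
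$$\alpha+\beta\le2\ln2,\qquad0\le\alpha-\varphi'<1,\qquad0\le\beta+\varphi'<1. \tag{5}$$
Here $\alpha(\nu)=\varphi(\nu)/\nu$ and $\beta(\nu)=\varphi(\nu)/(1-\nu)$, extended continuously to $[0,1]$.

To see this, note that the lower bounds in (5) follow from concavity. For $J$ itself and $\nu<1/2$, direct calculation gives $\alpha+\beta=\nu^{-1}\ln\frac1{1-\nu}\le2\ln2$ and $\beta+J'=1$, whence $\alpha-J'<1$. The case $\nu>1/2$ is symmetric. Replace $J$ on $[1/2-a,1/2+a]$ by the parabola tangent to it at both ends. On this interval the value is $(\ln2)/2+O(a)$ and the slope has absolute value at most $1-\ln2+O(a)$. So the three upper bounds hold up to a factor $1+O(a)$. Multiplying by $1-\epsilon$ and taking $a$ small gives $\varphi$.

Let $h$ range over decision trees with leaves labelled 0 or 1 that query no variable twice on a path. Let $D(h)$ be the expected number of queries. For Boolean $g$ and $\theta>0$, define
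$$V_\theta(g)=\max_{0\le\nu\le1}\ \min_h\ \Big\{\alpha(\nu)E[g(1-h)]+\beta(\nu)E[(1-g)h]+\theta D(h)\Big\},$$
$$G_\theta(g)=\varphi(Eg)-V_\theta(g).$$

**Lemma 13** *(a) $0\le V_\theta(g)\le\varphi(Eg)$, and $G_\theta(g)$ is nonincreasing in $\theta$.*

*(b) If $g_0,g_1$ are the two restrictions of $g$ at one variable, then $V_\theta(g)\le\theta+(V_\theta(g_0)+V_\theta(g_1))/2$.*

*(c) If $\theta\ge\tau(\ln2)/2$, then $G_\theta(g)\le2E|g-u|+X_\tau(u)$ for every real function $u$.*

*(d) There is $\eta\in(0,\epsilon)$, depending only on $\epsilon$, with the following property. If $g,g'$ are Boolean, $\epsilon/2\le Eg\le1-\epsilon/2$, $G_\theta(g)\le\eta$ and $\Pr[g\ne g']\le\eta$, then $G_\theta(g')\le G_\theta(g)+\Pr[g\ne g']$.*

**PROOF.** (a) Write $\mu=Eg$. The two constant trees bound the inner minimum by
$$\min\{\alpha(\nu)\mu,\ \beta(\nu)(1-\mu)\}\le\varphi(\mu). \tag{6}$$
This inequality follows from concavity, and it is strict if $0<\mu<1$ and $\nu\ne\mu$. The other claims are immediate.

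(b) Take the maximizing $\nu$ for $g$. Query the variable, and continue with the best trees for $g_0$ and $g_1$ at this $\nu$.

(c) Let $q_i$ be the probability that $h$ queries $x_i$. The inequality of [13] is
$$\mathrm{Cov}(u,h)\le\tfrac14\sum_iq_iL_i(u).$$
It follows by induction on the tree: if the root queries $x_i$ and has subtrees $h_0,h_1$, then $h=(h_0+h_1)/2+\sigma_i(h_1-h_0)/2$, and the second term has covariance at most $L_i(u)/4$ with $u$.

Thus $\mathrm{Cov}(g,h)\le E|g-u|+(\tau D(h)+X_\tau(u))/4$. At $\nu=\mu$, the expression in braces equals $\varphi(\mu)-(\alpha(\mu)+\beta(\mu))\mathrm{Cov}(g,h)+\theta D(h)$. Now use (5).

(d) Let $\nu$ be the maximizer for $g$. The two sides of (6) differ by at most $\eta$, so by compactness $|\nu-\mu|\to0$ uniformly as $\eta\to0$. Also $\varphi(Eg')-\varphi(Eg)=\varphi'(\xi)E[g'-g]$ for some $\xi$ with $|\xi-\mu|\le\eta$. For small $\eta$, (5) and uniform continuity give
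$$|\varphi'(\xi)-\alpha(\nu)|\le1,\qquad|\varphi'(\xi)+\beta(\nu)|\le1.$$
Let $h$ be the best tree for $g'$ at this $\nu$. The pair $(\nu,h)$ bounds $V_\theta(g')$ from below and $V_\theta(g)$ from above. Hence
$$G_\theta(g')-G_\theta(g)\le E\big[(g'-g)\big(\varphi'(\xi)-\alpha(\nu)(1-h)+\beta(\nu)h\big)\big]\le\Pr[g\ne g'].\qquad\square$$

Let $Q$ be a large constant and $K=e^Q$. For $z\ge0$ put
$$\omega_\theta(z)=\int_0^z\Big(1-\frac{\ln(1+t/\theta)}Q\Big)_+dt.$$
This function is concave and nondecreasing. It is constant for $z\ge K\theta$, and $0\le\omega_\theta(z)\le\min\{z,K\theta\}$. For $0<\tau<\theta_1<1$, define the potential
$$P(g)=\int_\tau^{\theta_1}\big[V_\theta(g)+\omega_\theta(G_\theta(g))\big]\frac{d\theta}\theta .$$

**Lemma 14** *One can choose $Q$ and $\theta_1$, depending only on $\epsilon$, so that the following holds. If $\epsilon\le Eg\le1-\epsilon$, and $g_0,g_1$ are the restrictions of $g$ at a variable of largest influence $\lambda$, then*
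$$P(g)-\frac{P(g_0)+P(g_1)}2\le(1+\epsilon)\frac{\ln2}2\,\lambda .$$

**PROOF.** We will take $\theta_1\le\eta/(KQ)$, and all integrals below are restricted to $\tau\le\theta\le\theta_1$. Write $G,G_0,G_1$ for the values of $G_\theta$ at $g,g_0,g_1$, and put
$$\bar G=\frac{G_0+G_1}2,\qquad\delta=\varphi(Eg)-\frac{\varphi(Eg_0)+\varphi(Eg_1)}2,\qquad Y=\bar G+\delta .$$
We have $\Pr[g_0\ne g_1]=\lambda$. Hence $0\le\delta\le\min\{\lambda,\Lambda\lambda^2\}$, where $\Lambda$ is the Lipschitz constant of $\varphi'$. By Lemma 13(b),
$$Y-G=V_\theta(g)-\frac{V_\theta(g_0)+V_\theta(g_1)}2\le\theta. \tag{7}$$
The quantity to be bounded is $\int(A+B+W)\,d\theta/\theta$, where
$$A=\int_G^Y(1-\omega_\theta'(z))\,dz,\qquad B=\omega_\theta(\bar G)-\frac{\omega_\theta(G_0)+\omega_\theta(G_1)}2,\qquad W=\omega_\theta(Y)-\omega_\theta(\bar G).$$

*Small terms.* The influences of $g_0$ and $g_1$ are at most $2\lambda$. So for $\theta\ge\lambda$, Lemma 13(c) gives $G=G_0=G_1=0$, and then $A+B+W=\delta\le\theta$ by (7). For $\theta<\lambda$ we have $W\le\min\{\delta,K\theta\}$. Together these contribute at most
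$$\int_0^{\theta_1}\sqrt{\delta K\theta}\,\frac{d\theta}\theta\le2\lambda\sqrt{\Lambda K\theta_1}. \tag{8}$$
Since $B\le K\theta$, the contribution of $B$ from $\theta\le\lambda/(KQ)$ is at most $\lambda/Q$.

It remains to treat $A$ for $\theta<\lambda$ and $B$ for $\lambda/(KQ)<\theta<\lambda$.

*Pointwise bounds.* If $Y<G$, then $A\le0$. In either case (7) gives
$$A\le\theta\min\Big\{1,\frac{\ln(1+Y/\theta)}Q\Big\}. \tag{9}$$
On the remaining range for $B$, we claim that
$$B\le\frac{\lambda\ln2}{2Q}\min\Big\{1,\frac\lambda{\theta+\bar G}\Big\}. \tag{10}$$
If $G_0$ and $G_1$ are both at least $K\theta$, then $B=0$. Otherwise the smaller one is at most $\eta$. Also $\lambda<KQ\theta_1\le\eta$, so $Eg_0$ and $Eg_1$ lie in $[\epsilon/2,1-\epsilon/2]$. Lemma 13(d) now shows that $d=|G_0-G_1|/2$ is at most $\lambda/2$. Clearly $d\le\bar G$ as well.

The function $\omega_\theta(z)+(\theta+z)\ln(\theta+z)/Q$ is convex. Moreover, for $0\le t\le1$,
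$$\frac{(1+t)\ln(1+t)+(1-t)\ln(1-t)}2=\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)}\le t^2\ln2 .$$
Taking $t=d/(\theta+\bar G)$ gives $B\le d^2\ln2/(Q(\theta+\bar G))$, which proves (10).

Each of $A$ and $B$ could contribute about $\lambda(\ln2)/2$. The next two cases show that they cannot both do so.

*Case 1: $\bar G\le Q\lambda$ at $\theta=\lambda/Q$.* By Lemma 13(a), $Y/\theta\le Q(Q+1)$ for all $\theta\ge\lambda/Q$. By (9), $A$ contributes at most
$$\frac\lambda Q+\frac{\lambda\ln(1+Q+Q^2)}Q .$$
By (10), $B$ contributes at most
$$\frac{\lambda\ln2}{2Q}\ln(KQ)=\frac{\lambda\ln2}2\Big(1+\frac{\ln Q}Q\Big).$$

*Case 2: $\bar G>Q\lambda$ at $\theta=\lambda/Q$.* Then $\bar G>Q\lambda$ for all smaller $\theta$. Splitting the integral of (10) at $\lambda/Q$ shows that $B$ contributes at most $\lambda(1+\ln Q)/Q$. For $\theta\ge\lambda(\ln2)/2$, Lemma 13(c) gives $G=0$, so $Y\le\theta$ by (7). By (9), $A$ contributes at most
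$$\frac{\lambda\ln2}2+\frac{\lambda\ln2}Q .$$

In both cases the total, apart from (8), is at most $\lambda\big((\ln2)/2+O(\ln Q/Q)\big)$, with an absolute implied constant. Choose first $Q$ large and then $\theta_1$ small. □

**PROOF. (of Lemma 4)** The case $\tau\ge\theta_1$ is covered by taking $C$ large, so let $\tau<\theta_1$. We show by induction on the number of variables that every Boolean $g$ satisfies
$$P(g)\le(1+\epsilon)\frac{\ln2}2\,s(g)+\epsilon\ln(1/\tau). \tag{11}$$
If $Eg\notin[\epsilon,1-\epsilon]$, then the bracket in the definition of $P(g)$ is at most $\varphi(Eg)\le\epsilon$, and (11) holds. This covers functions of no variables. Otherwise (11) follows from Lemma 14, the induction hypothesis and the identity $s(g)=\lambda+(s(g_0)+s(g_1))/2$.

On the other hand, Lemma 13(c) gives
$$P(g)\ge\big(J(Eg)-\epsilon-2E|g-u|-X_\tau(u)\big)\ln(\theta_1/\tau).$$
Combine this with (11), and use $z/(1+\epsilon)\ge z-\epsilon$ for $z\le1$. This proves the lemma with $3\epsilon$ in place of $\epsilon$, which suffices. □

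## 5 Concluding Remarks

We have determined the best advantage of a fixed hypothesis set, up to a factor $1+o(1)$, for all growing sizes up to $\exp(n^{o(1)})$. Larger sets remain open. In the upper bound of Theorem 9, the relevant influence scale for $N\ge n$ is about $1/(\sqrt n\ln N)$. This suggests that $\rho(n,N)$ may be asymptotic to $\gamma_n\ln(\sqrt n\ln N)$ when $\ln N$ is a power of $n$, but we have no matching construction.

We also do not claim that the constant in Theorem 12 is optimal. It would be interesting to know how the best constant depends on $a$ when the learner receives $n^a$ examples.
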